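# On Leave-One-Out Arguments and Compressed Sensing: A Short Non-Asymptotic Average-Case Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim & Stojanovic used U-statistics to derive "average-case" measurement rates for Gaussian and bounded random matrices. With on the order of $k\log((n-k)/u)$ measurements, their recovery conditions fail for at most a $5u$ fraction of sparsity patterns for $\ell_1$-minimization, and a $4u$ fraction for LASSO.

We give a short proof with the same constants. One block-inversion formula reduces all conditions to scalar bounds on single columns, and Markov's inequality then controls the fraction of bad patterns. The argument needs neither U-statistical theory nor a random matrix theorem. It also lowers both fractions to $u$, gives an explicit failure probability at every block length, and removes a factor $\sqrt k$ from the LASSO guarantee.

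## I. Introduction

Recovery guarantees in compressed sensing (CS) impose conditions on the size-$k$ column subsets of an $m\times n$ matrix. An "average-case" guarantee asks that one sampled matrix meet these conditions for most supports and signs. The main result of Lim & Stojanovic [1, Theorems 2 and 3] gives a measurement rate at which this happens.

Their proof has four parts: a large deviation theorem for U-statistics, a counting argument with kernels of size $k+1$, tail bounds resting on quoted estimates for both extreme singular values, and a Wielandt-type inequality for LASSO. We know of no later proof of the complete statement.

The closest other works treat one fixed signal. Wainwright [2], Ayaz & Rauhut [3] and Candès & Recht [4] verify Fuchs' condition [5] by conditioning on the support columns, as does [1, Proposition 2]. We keep that step. Dossal et al. [6] observe that fixed-signal results imply results for most signals. For Gaussian matrices, [2], [6] also avoid the $\sqrt k$ loss for LASSO. These works all draw on Wishart distributions or on singular value estimates for random matrices.

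We replace those tools by the Schur complement, borrowing two ideas. Hsu, Muthukumar & Xu [7, Lemma 1], studying support vector machines, analyze an inverse Gram matrix times a sign vector by leaving out one vector at a time. Locating the spectral edge by fixing the trace of the resolvent comes from [8], [9]. We combine the latter with the Schur complement step familiar from proofs of the Marchenko–Pastur law, e.g., [10].

**Contributions**: A single argument (Theorem 1) covers both algorithms and implies the main result of [1]. Its only probabilistic tools are two scalar Chernoff bounds, Markov's inequality and the Borel–Cantelli lemma. The largest singular value never appears.

**Note**: The appendices are not needed for Theorem 1. Appendix A gives a short proof of the auxiliary U-statistic theorem of [1]. Appendix B deals with an apparent misprint: Theorem 2 of [1] prints $a_3=a_1\sqrt k$, whereas its derivation and the discussion after it use $a_3=a_2\sqrt k$. We prove the latter in the main text and treat the former in the appendix.

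**Organization**: Section II states the model and the result to be proved. Section III treats one sparsity pattern. Section IV passes to fractions of patterns and derives the rates. Section V concludes.

**Notation**: The $i$-th column of $A$ is $A_i$, and $A_S$ is the submatrix with columns in $S$. We write $S\setminus i$ for $S\setminus\{i\}$, which equals $S$ when $i\notin S$. The pseudoinverse is $A_S^\dagger$, and $\sigma_{\min}$ is the smallest singular value. Empty sums are zero, and logarithms are natural.

## II. Preliminaries

### A. Sampling model & two scalar bounds

As in [1], let $2k\le m<n$. The entries of the $m\times n$ matrix $A$ are IID copies of $X/\sqrt m$, where either $X$ is standard Gaussian, or $\mathbb EX=0$ and $|X|\le1$. Let $s$ be the standard deviation of $X$. The Gaussian and Bernoulli cases have $s=1$.

In both cases $\mathbb Ee^{hX}\le e^{h^2/2}$ for all real $h$. For bounded $X$ this is Hoeffding's lemma [11]. Chernoff's bound therefore gives, for $t>0$ and any fixed vector $v$ with $\|v\|_2\le w$,

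$$\Pr\{v^TA_i>t\}\le \exp\Big(-\frac{mt^2}{2w^2}\Big).\tag{1}$$

Also $\mathbb EX^4\le3s^2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\mathbb Ee^{-hX^2}\le\exp(-hs^2+3h^2s^2/2)$ for $h\ge 0$. For $0<r<s$, Chernoff's bound with $h=(s^2-r^2)/(3s^2)$ gives

$$\Pr\{\|A_i\|_2<r\}\le\exp\Big(-\frac{m(s^2-r^2)^2}{6s^2}\Big).\tag{2}$$

### B. Recovery conditions & the rates of [1]

A **sign-subset pair** $(\beta,S)$ consists of a size-$k$ set $S\subset\{1,\dots,n\}$ and a vector $\beta\in\{-1,1\}^S$. Four conditions on such a pair are of interest.

- **(C1)** Invertibility: $\sigma_{\min}(A_S)>a_1$.
- **(C2)** Small projections: $|\beta^TA_S^\dagger A_i|\le a_2$ for all $i\notin S$.
- **(C3)** Worst-case projections: $\|A_S^\dagger A_i\|_1\le a_3$ for all $i\notin S$.
- **(C4)** Invertibility projections: $A_S^TA_S$ is invertible and $\|(A_S^TA_S)^{-1}\beta\|_\infty\le a_4$.

Conditions (C1)–(C3) are the matrix hypotheses of the $\ell_1$ guarantee [1, Theorem B]. Conditions (C1), (C2) and (C4) are those of the LASSO guarantee [1, Theorem C], adapted from Candès & Plan [12]. There, our $a_4$ is also called $a_3$. Let $u_j$ be the fraction of pairs that violate (C$j$).

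**Theorem A, cf. [1, Theorems 2 and 3].** *Assume $s\ge0.29$. There is a constant $c_1$, depending only on the law of $X$, for which the following holds; one may take $c_1=2$ for Gaussian and $c_1=16$ for Bernoulli entries. Fix $0<a_1<0.29$, $0<a_2<1$ and $0<u\le 1$. Suppose that*

$$m\ge \mathrm{const}\cdot k\Big[\log\frac{n-k}{u}+\sqrt{2(k/n)\log(n/k)}\Big],\tag{3}$$

$$\mathrm{const}=\max\Big(\frac{4}{(a_1a_2)^2},\ \frac{2c_1}{(0.29-a_1)^2}\Big).$$

*Then almost surely, for all sufficiently large $n$:*

*i) $u_1+u_2\le3u$, and $u_1+u_2+u_3\le5u$ for $a_3=a_2\sqrt k$.*

*ii) If $k\ge2$, then $u_1+u_2+u_4\le4u$ for*

$$a_4=\frac{\sqrt k+1}{a_1^2}\cdot\frac{\tau_k-1}{\tau_k+1},\qquad \tau_k=\Big(\frac{1.42-a_1}{a_1}\Big)^2\,\frac{1+k^{-1/2}}{1-k^{-1/2}}.\tag{4}$$

The assumption on $s$ is implicit in [1], where $c_1$ is defined by a tail bound for normalized columns, i.e., for $s=1$. It cannot be weakened. If $s<a_1<0.29$ and $k=1$, each column norm tends to $s$ in probability, so $\mathbb Eu_1\to1$.

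## III. Leave-One-Out Bounds: Behavior of a Single Pair

Conditions (C2) and (C3) test one column against vectors determined by the other columns. The following deterministic statement brings (C1) and (C4) into the same form.

**Proposition 1.** *Let $\sigma=\sigma_{\min}(A_S)$. For $i\in S$, let $v_{i,1},\dots,v_{i,k-1}$ be the orthonormal left singular vectors in a thin singular value decomposition of $A_{S\setminus i}$.*

*a) If $\sigma>0$, then for every sign vector $\beta$ and every $i\in S$,*

$$\big|\big((A_S^TA_S)^{-1}\beta\big)_i\big|\le\sigma^{-2}\big(1+|\beta_{S\setminus i}^TA_{S\setminus i}^\dagger A_i|\big).$$

*b) Let $0<\rho<r$. If $\|A_i\|_2\ge r$ and $|v_{i,\ell}^TA_i|\le\rho/\sqrt k$ for all $i\in S$ and all $\ell$, then $\sigma>r-\rho$.*

*Proof.* For $i\in S$ and $\lambda<\sigma^2$, put $B=A_{S\setminus i}$ and

$$R=(A_S^TA_S-\lambda I)^{-1},\qquad Q=(B^TB-\lambda I)^{-1},\qquad y=QB^TA_i.$$

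Both $R$ and $Q$ are positive definite. With $i$ ordered last, block inversion gives

$$R=\begin{bmatrix}Q&0\\0&0\end{bmatrix}+R_{ii}\begin{bmatrix}-y\\1\end{bmatrix}\begin{bmatrix}-y\\1\end{bmatrix}^T,\qquad \frac1{R_{ii}}=\|A_i\|_2^2-\lambda-A_i^TBQB^TA_i.\tag{5}$$

For a), take $\lambda=0$. Then $y=B^\dagger A_i$, $(R\beta)_i=R_{ii}(\beta_i-\beta_{S\setminus i}^Ty)$, and $R_{ii}\le\sigma^{-2}$.

For b), put $f=1/(\rho(r-\rho))$. As $\lambda$ runs over $(-\infty,\sigma^2)$, the trace of $R$ increases continuously from $0$ to $\infty$. Choose $\lambda$ with $\operatorname{Tr}R=kf$, and then $i$ with $R_{ii}\ge f$. By (5), $\operatorname{Tr}Q\le kf$.

The matrix $BQB^T$ is a nonnegative combination of the projections $v_{i,\ell}v_{i,\ell}^T$. Its coefficients sum to

$$\operatorname{Tr}(QB^TB)=k-1+\lambda\operatorname{Tr}Q\le k(1+\sigma^2f).$$

Hence $A_i^TBQB^TA_i\le\rho^2(1+\sigma^2f)$, and (5) yields

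$$\rho(r-\rho)\ge\frac1{R_{ii}}>r^2-\sigma^2-\rho^2(1+\sigma^2f)=r^2-\rho^2-\frac{r\sigma^2}{r-\rho}.$$

This rearranges to $\sigma^2>(r-\rho)^2$. ∎

Since $A_i$ is independent of $A_{S\setminus i}$, the scalar bounds now apply.

**Proposition 2.** *Fix $S$ and $0<\rho<r<s$. Put $\delta=r-\rho$ and $\mathcal E=\{\sigma_{\min}(A_S)>\delta\}$. Then*

$$\Pr\{\mathcal E^c\}\le k\exp\Big(-\frac{m(s^2-r^2)^2}{6s^2}\Big)+2k^2\exp\Big(-\frac{m\rho^2}{2k}\Big).\tag{6}$$

*Moreover, for every $i\in\{1,\dots,n\}$, every $\gamma\in\{-1,1\}^S$ and every $t>0$,*

$$\Pr\big\{\mathcal E\text{ and }\gamma_{S\setminus i}^TA_{S\setminus i}^\dagger A_i>t\big\}\le\exp\Big(-\frac{mt^2\delta^2}{2k}\Big).\tag{7}$$

*Proof.* Choose the $v_{i,\ell}$ as measurable functions of $A_{S\setminus i}$. Then (6) is the union bound over the hypotheses of Proposition 1b). The norms are handled by (2). The inner products are handled by (1) with $v=\pm v_{i,\ell}$, conditionally on $A_{S\setminus i}$.

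For (7), we may assume that $S\setminus i$ is nonempty. Deleting a column cannot decrease $\sigma_{\min}$. So $\mathcal E$ implies that $v=(A_{S\setminus i}^\dagger)^T\gamma_{S\setminus i}$ has norm at most $\sqrt k/\delta$. The vector $v$ is independent of $A_i$. Condition on $v$ and apply (1) to the event $\{\|v\|_2\le\sqrt k/\delta,\ v^TA_i>t\}$. ∎

## IV. Markov's Inequality & "Average-Case" Recovery Guarantees

### A. Counting argument using the first moment

Let $0<a_1<s$, $0<a_2<1$ and $0<u\le1$. Let $F$ be the fraction of pairs that violate at least one of (C1)–(C4), with

$$a_3=a_2\sqrt k,\qquad a_4=(1+a_2)/a_1^2.\tag{8}$$

Write $N=n-k$ and $L=\log(N/u)$, and assume

$$m\ge KkL,\qquad K=\max\Big(\frac4{(a_1a_2)^2},\ \frac{30}{(s-a_1)^2}\Big).\tag{9}$$

Since $n>2k$, we have $N\ge\max(2,k,n/2)$ and $e^{-L}\le1/2$. Put $D=s-a_1$ and apply Proposition 2 with

$$r=s-D/3,\qquad\rho=D/2,\qquad\delta=a_1+D/6.$$

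Let $\theta=(\delta/a_1)^2>1$. Fix a pair $(\beta,S)$. We exclude three events.

*Condition (C1).* It holds on $\mathcal E$. We have $s^2-r^2\ge5sD/9$ and $m\ge30kL/D^2$, so (6) gives

$$\Pr\{\mathcal E^c\}\le ke^{-3kL/2}+2k^2e^{-7L/2}\le3uN^{-3/2}.\tag{10}$$

The last step uses $k\le N$, and $kx^k\le x$ for $0\le x\le1/2$.

*Conditions (C2) and (C4).* Put $\eta=\exp(-ma_2^2\delta^2/(2k))$. By (9), $\eta\le e^{-2\theta L}\le1/4$. Apply (7) with $\gamma=\pm\beta$ and $t=a_2$. On $\mathcal E$, outside an event of probability at most $2n\eta$,

$$|\beta_{S\setminus i}^TA_{S\setminus i}^\dagger A_i|\le a_2\quad\text{for all }i=1,\dots,n.$$

The indices $i\notin S$ give (C2). The indices $i\in S$ give (C4), by Proposition 1a).

*Condition (C3).* As in [1], write $\|x\|_1=\max_\gamma\gamma^Tx$ over the $2^k$ sign vectors. By (7) with $t=a_2\sqrt k$, the probability that $\mathcal E$ holds and (C3) fails is at most $n(2\eta)^k\le2n\eta$.

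Adding the three bounds and averaging over pairs gives

$$\mathbb EF\le3uN^{-3/2}+4n\eta\le u\,\big(3N^{-3/2}+8N^{1-2\theta}\big).$$

Markov's inequality gives $\Pr\{F>u\}\le\mathbb EF/u$. This is summable in $n$, because $\theta>1$ and $N\ge n/2$. With the Borel–Cantelli lemma, we have proved the following.

**Theorem 1.** *Let $0<a_1<s$, $0<a_2<1$ and $0<u\le1$, and let $m$ satisfy (9). Put*

$$\kappa=\min\Big(\frac32,\ 2\Big(\frac{s+5a_1}{6a_1}\Big)^2-1\Big)>1.$$

*With probability at least $1-11(n-k)^{-\kappa}$, conditions (C1)–(C4) with the constants (8) hold simultaneously for at least a $1-u$ fraction of sign-subset pairs.*

*For fixed $a_1$, $a_2$ and law of $X$, this conclusion holds almost surely for all sufficiently large $n$. Here $k$, $m$ and $u$ may depend on $n$, and the matrices for different $n$ may have any joint distribution.*

For Gaussian or Bernoulli entries and $a_1\le0.29$, the exponent is $\kappa=3/2$.

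### B. Rate analysis for $\ell_1$-recovery (Theorem A, part i)

The square root in (3) is nonnegative, so (3) implies (9) whenever $\mathrm{const}\ge K$. For any law with $s\ge0.29$, this holds as soon as $c_1\ge15$, which includes the Bernoulli value $16$. For $s=1$ it already holds with the Gaussian value $c_1=2$. Indeed $0.29-a_1\le0.29(1-a_1)$, so

$$\frac{4}{(0.29-a_1)^2}\ge\frac{47}{(1-a_1)^2}.$$

Theorem 1 thus gives $F\le u$ almost surely for large $n$. Each $u_j$ is at most $F$. Hence $u_1+u_2\le2u$ and $u_1+u_2+u_3\le3u$, which proves part i).

**Remark 1.** The analysis in [1] takes as given that $\Pr\{\sigma_{\min}(A_S)\le\delta\}\le\exp(-m(0.29-\delta)^2/c_1)$ for $\delta<0.29$. A reader who grants this may skip (2), (6) and Proposition 1b). With $\delta=a_1+(0.29-a_1)/4$, condition (3) gives $\Pr\{\mathcal E^c\}\le e^{-9kL/8}\le uN^{-9/8}$ in place of (10), and the rest is unchanged. So Theorem A also holds with every $c_1$ for which that tail bound is valid.

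### C. Rate analysis for LASSO (Theorem A, part ii)

It remains to compare the two values of $a_4$. In (4) we have $\tau_k\ge(1.13/0.29)^2>15$. For $k\ge2$ it follows that

$$(\sqrt k+1)\,\frac{\tau_k-1}{\tau_k+1}>(\sqrt2+1)\cdot\frac78>2>1+a_2.$$

So (C4) with the constant (8) implies (C4) with the constant (4). Therefore $u_1+u_2+u_4\le3F\le3u$, and the proof of Theorem A is complete. ∎

**Remark 2.** The guarantee [1, Theorem C] requires nonzero signal magnitudes of at least $[a_1^{-1}+2a_4(1+a)]\,c_Z\sqrt{2\log n}$. Here $c_Z$ is the noise standard deviation and $a$ sets the regularizer. With (4) this threshold has order $c_Z\sqrt{k\log n}$, and [1] leaves the removal of the factor $\sqrt k$ to future work. With (8) it has order $c_Z\sqrt{\log n}$, for bounded as well as Gaussian entries.

## V. Conclusion

The "average-case" rates of [1] follow from one block-inversion formula, two scalar tail bounds and a first-moment estimate. The extra condition needed for LASSO is a consequence of the small projections bound, applied to indices inside the support.

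We have not optimized $K$. The factor $\sqrt k$ in $a_3$, which enters the $\ell_1$ error bound for approximately sparse signals, remains as in [1].

## Appendix

### A. The U-statistic theorem of [1]

Let $A_1,A_2,\dots$ be IID columns of a fixed length. Let $g$ be a fixed symmetric function of $k$ columns, with values in $[0,1]$ and mean $p$. Let $U_n$ be the average of $g(A_S)$ over the size-$k$ subsets of $\{1,\dots,n\}$. Theorem 1 of [1] states that almost surely, for all large $n$,

$$|U_n-p|^2\le2p(1-p)\,(k/n)\log(n/k).\tag{11}$$

The proof in [1] treats constants larger than $2$. The following one gives (11) as stated. It uses Hoeffding's blocks [11] and the classical reverse martingale property of U-statistics [13]; see also [14].

*Proof.* Let $\mathcal G_n$ be the $\sigma$-field of events invariant under permutations of the first $n$ columns. These $\sigma$-fields decrease with $n$. By symmetry, $\mathbb E[g(A_S)\mid\mathcal G_n]=U_n$ for $S\subset\{1,\dots,n\}$.

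Let $Z$ be the average of $g-p$ over the first $\omega$ disjoint blocks of $k$ consecutive columns. Its terms are independent, centered and bounded by $1$, so $\mathbb EZ^4\le3/\omega^2$. For $n\ge k\omega$ we have $U_n-p=\mathbb E[Z\mid\mathcal G_n]$. Jensen's inequality and Doob's maximal inequality give

$$\mathbb E(U_n-p)^4\le\frac3{\lfloor n/k\rfloor^2},\qquad\Pr\Big\{\sup_{n\ge k\omega}|U_n-p|>t\Big\}\le\frac3{\omega^2t^4}.\tag{12}$$

If $p\in\{0,1\}$, then $U_n=p$ almost surely. Otherwise take $\omega=2^j$ and $t^2=p(1-p)\,\omega^{-1}\log\omega$. The second bound in (12) is then $O(j^{-2})$, which is summable. For $k\omega\le n<2k\omega$, the number $t^2$ is at most the right side of (11). The Borel–Cantelli lemma finishes the proof. ∎

This statement concerns a fixed kernel, whereas (3) forces $m$, and hence the kernel, to change with $n$. Section IV avoids that difficulty because it does not use (11).

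### B. The printed value $a_3=a_1\sqrt k$

**Proposition 3.** *Fix $0<a_1<s$, $0<a_2<1$ and the law of $X$. Assume (9) and $ks^2>a_2^2$ for all large $n$. Then the fraction $u_3$, taken with $a_3=a_1\sqrt k$, tends to $0$ almost surely.*

The condition $ks^2>a_2^2$ is automatic under the normalization $s=1$ of [1]. So part i) of Theorem A holds there with the printed value too, and with the same const. For unnormalized entries with $ks^2\le a_2^2$, we obtain the printed value only with a larger constant, by applying Theorem 1 with $\min(a_1,a_2)$ in place of $a_2$.

*Proof.* Take $r,\rho,\delta$ as in Proposition 2. Let $V$ be the fraction of subsets with $\sigma_{\min}(A_S)\le\delta$. Let $W$ be the fraction that have $\sigma_{\min}(A_S)>\delta$ and violate (C3). Then $u_3\le V+W$. By (7) with $t=a_1\sqrt k$, and by (9),

$$\mathbb EW\le n\big(2e^{-2L\delta^2/a_2^2}\big)^k.$$

Let $k_0$ be an integer with $k_0\delta^2>a_2^2$. The bracket is below $1$ for large $n$. So over those $n$ with $k\ge k_0$, we have $\mathbb EW=O(n^{1-2k_0\delta^2/a_2^2})$, which is summable.

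First use the $r,\rho$ of Section IV-A. Then $\mathbb EV$ is summable by (10). Hence $V+W\to0$ almost surely along those $n$ with $k\ge k_0$.

Finitely many values of $k$ remain. For each, choose $r,\rho$ anew so that $k\delta^2>a_2^2$, which is possible because $ks^2>a_2^2$. Along the corresponding $n$, the means $\mathbb EW$ are again summable. Also $\mathbb EV\to0$ by (6), since $m\to\infty$. The first bound in (12) applies to each $n$ separately, and shows that $\mathbb E(V-\mathbb EV)^4$ is summable. So $V+W\to0$ almost surely here as well. ∎
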